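\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{Where Mean Shift Stops:\\ A Sharp Bandwidth Threshold for Directional and Euclidean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directional mean shift (DMS) algorithm climbs a kernel density estimator on the $q$-dimensional sphere. We determine where it stops when the estimated gradient is accurate pointwise but not uniformly. Let the density $f$ be $C^2$, let the starting point be noncritical, and let the bandwidth satisfy $h\to0$, $nh^{q+2}\to\infty$ and $nh^{q+2}/\log(1/h)\to\lambda<\infty$. For all but countably many $\lambda$, the iterates follow the gradient flow of $f$ and stop at the first point where $\lambda\|\nabla f\|^2/f$ falls below an explicit constant. For convex kernel profiles with bounded support and Lipschitz derivative, this holds for the entire infinite sequence of iterates. For the von Mises kernel, with which DMS is an exact EM algorithm, we prove it for $\lambda>0$ and for the first $h^{-2-o(1)}$ iterations. For the former kernels, and among bandwidths with $h\to 0$ and $nh^{q+2}\to\infty$, it follows that the algorithm consistently finds a strict mode at the end of the flow line if and only if $nh^{q+2}/\log n\to\infty$. The same results hold for mean shift in $\R^q$.
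\end{abstract}

\section{Introduction}

The mean shift algorithm \citep{FH,CM} moves a point uphill on a kernel density estimator (KDE) by repeated local averaging. Its directional version (DMS) does the same on the sphere $\Omega_q=\{x\in\R^{q+1}:\|x\|=1\}$. Following the Euclidean result of \citet{CP}, \citet{ZCb} showed that DMS with the von Mises kernel is an EM algorithm. They used this view to study where the iteration converges from an arbitrary start, and they suggested small bandwidths, subject to $nh^q\to\infty$, as a way to obtain fast convergence.

Results of this type, including the general convergence theorem of \citet{YT}, concern critical points of the KDE. The statistical target is the mode of the true density $f$ at the end of the gradient flow line through the starting point. Sufficient conditions for reaching it were given by \citet{AMP} and \citet{AQ22}. \citet{ZCa} developed the corresponding mode estimation theory on the sphere, \citet{CGW} and \citet{CCM} studied the error of the resulting clusters, and \citet{AQ26} constructed confidence bands for flow lines. The consistency proofs that we know of use bandwidths at which the estimated gradient converges uniformly, and this requires $nh^{q+2}/\log n\to\infty$. They do not say whether the algorithm needs this condition, or what it computes when the condition fails.

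We answer both questions for the kernels and bandwidths specified below. When the gradient is not uniformly accurate, the KDE has spurious modes on the slopes of $f$. Such modes have been counted by \citet{MMF} and \citet{KM}. A count does not determine the fate of the algorithm, because its path is selected by the same data that create the modes. We show that the path is stopped on an explicit level set of the Fisher information density $\|\nabla f\|^2/f$.

Our local estimates are moderate deviation bounds of the kind behind the uniform laws of the logarithm \citep{GG,Mason}. To use them along a data-dependent path, we borrow local modification and path counting arguments from percolation theory \citep[see][]{AG}, together with a selection argument of \citet{Pliss}. The ascending property, which is the monotonicity of the likelihood in the EM view, is what makes these arguments applicable.

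\medskip
\noindent\textbf{Main results}\quad Let $f$ be $C^2$, let the start be noncritical, and suppose that $h\to0$, $nh^{q+2}\to\infty$ and $nh^{q+2}/\log(1/h)\to\lambda$. Put $I=\|\nabla f\|^2/(2\sigma^2f)$, where $\sigma^2$ is the kernel constant in \eqref{eq:const}. We call a convex kernel profile \emph{truncated} if it has bounded support and a Lipschitz derivative.
\begin{enumerate}
\item For finite $\lambda$ outside a countable set, the iterates converge to the gradient flow stopped on entering $\{\lambda I<1\}$. For truncated kernels this holds uniformly over all iterations. For the von Mises and Gaussian kernels we prove it for $\lambda>0$ and over $h^{-2-o(1)}$ iterations (Section~\ref{sec:stop}).
\item For truncated kernels, and a flow line that ends at a strict mode, the condition $nh^{q+2}/\log n\to\infty$ is necessary as well as sufficient for consistency. If $\lambda I<1$ at the start $x_0$, the iterates move a distance $h\exp\{(I(x_0)+o_P(1))nh^{q+2}\}$ (Section~\ref{sec:cons}).
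\item For $0<\lambda<\infty$ and both types of kernel, spurious modes are asymptotically dense in $\{0<\lambda I<q\}$. For $q\ge2$ the algorithm therefore crosses the region $\{1<\lambda I<q\}$, which is filled with modes, without being caught (Section~\ref{sec:modes}).
\end{enumerate}

\noindent\textbf{Notation}\quad The sample space $M$ is $\Omega_q$ or $\R^q$, with $q\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\R^q)$, and $B(x,r)=\{y\in M:\|y-x\|\le r\}$. The projection onto the tangent space at $x$ is $P_x$, and $\nabla$ is the tangential gradient. We set $\Pi(y)=y/\|y\|$ on the sphere and $\Pi(y)=y$ in $\R^q$. An event holds \emph{with high probability} (whp) if its probability tends to one.

\section{Background}

\subsection{Kernel Density Estimation}

Let $X_1,\dots,X_n$ be independent with density $f$ on $M$. Rescaling the kernel profile $L$ does not change the algorithm, so we assume that $K(u)=L(\|u\|^2/2)$ integrates to one over $\R^q$. Define
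\[
\hat f(x)=\frac1{nh^q}\sum_{i}L\left(\frac{\|x-X_i\|^2}{2h^2}\right).
\]
On the sphere $\|x-X_i\|^2/2=1-x^TX_i$, so $\hat f$ is a constant multiple of the usual directional KDE. The kernel enters our results through
\begin{equation}\label{eq:const}
\sigma^2=\int_{\R^q}(\partial_1K)^2\,du,\qquad \nu=-\int_{\R^q}L'(\|u\|^2/2)\,du .
\end{equation}
The profile $L(r)\propto e^{-r}$ gives the von Mises kernel on $\Omega_q$ and the Gaussian kernel on $\R^q$. It has $\nu=1$ and $2\sigma^2=(4\pi)^{-q/2}$.

\subsection{Mean Shift Algorithm}

Put $w_i(x)=-L'(\|x-X_i\|^2/(2h^2))$. The algorithm iterates $x_{k+1}=F(x_k)$, where
\[
F(x)=\frac{\sum_iw_i(x)X_i}{\|\sum_iw_i(x)X_i\|}\ \text{ on }\Omega_q,\qquad
F(x)=\frac{\sum_iw_i(x)X_i}{\sum_iw_i(x)}\ \text{ on }\R^q,
\]
and $F(x)=x$ if the denominator vanishes. Let $G=\nabla\hat f$. Let $b(x)=(nh^q)^{-1}\sum_iw_i(x)x^TX_i$ on $\Omega_q$ and $b(x)=(nh^q)^{-1}\sum_iw_i(x)$ on $\R^q$. Wherever $b(x)>0$,
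\begin{equation}\label{eq:step}
F(x)=\Pi\big(x+h^2G(x)/b(x)\big).
\end{equation}
If $L$ is convex and non-increasing, then
$\hat f(y)-\hat f(x)\ge(2nh^{q+2})^{-1}\sum_iw_i(x)(\|x-X_i\|^2-\|y-X_i\|^2)$.
Substituting $y=F(x)$ gives the ascending property \citep{CM,ZCa} in the form
\begin{equation}\label{eq:ascent}
\hat f(F(x))-\hat f(x)\ge\frac{\max\{b(x),0\}}{2h^2}\,\|F(x)-x\|^2 .
\end{equation}

\section{Stopping Point of the Mean Shift Algorithm}

\subsection{Assumptions}

\begin{itemize}
\item \textbf{(C1)} The density $f$ is $C^2$, and it vanishes at infinity if $M=\R^q$. The starting point $x_0$ is fixed and $\nabla f(x_0)\ne0$.
\item \textbf{(C2)} The profile $L:[0,\infty)\to[0,\infty)$ is convex, non-increasing and differentiable, and one of the following holds.
\begin{itemize}
\item \textbf{(K1)} $L$ has bounded support and $L'$ is Lipschitz.
\item \textbf{(K2)} $L$ is $C^3$, and $|L^{(j)}(r)|\le Ce^{-r/C}$ for $0\le j\le3$ and some $C>0$.
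\end{itemize}
\item \textbf{(C3)} $h\to0$ and $s:=nh^{q+2}\to\infty$.
\item \textbf{(C4)} $s/\log(1/h)\to\lambda\in[0,\infty)$.
\end{itemize}

The profiles $(1-r)_+^p$ with $p\ge2$ satisfy (K1), and $e^{-r}$ satisfies (K2). Condition (C3) is the condition for pointwise consistency of $G$. We do not assume that $f$ is a Morse function.

Define the flow line $\gamma$ and the function $I$ by
\[
\gamma(0)=x_0,\qquad \gamma'=Y(\gamma),\qquad Y=\frac{\nabla f}{\nu f},\qquad I=\frac{\|\nabla f\|^2}{2\sigma^2f}.
\]
The curve $\gamma$ stays in the compact set $\{f\ge f(x_0)\}$ and meets no critical point in finite time. Since $(f\circ\gamma)'$ is a constant multiple of $I\circ\gamma$, the latter is integrable. Hence
\[
\tau=\inf\{t\ge0:\lambda I(\gamma(t))<1\}
\]
is finite. We call $\lambda$ \emph{regular} if $\tau$ equals $\tau^-=\inf\{t\ge0:\lambda I(\gamma(t))\le1\}$. The intervals $(\tau^-,\tau)$ belonging to different values of $\lambda$ are disjoint, so all but countably many values are regular.

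\subsection{Convergence to the Stopped Gradient Flow}\label{sec:stop}

\begin{theorem}\label{thm:main}
Assume (C1)--(C4) with $\lambda$ regular.
\begin{enumerate}
\item[(a)] Under (K1),
\[
\sup_{k\ge0}\big\|x_k-\gamma(\min\{kh^2,\tau\})\big\|\to0\quad\text{in probability}.
\]
\item[(b)] Under (K2) with $\lambda>0$, the same holds for the supremum over $k\le H_nh^{-2}$, for any $H_n\ge1$ with $H_n=h^{-o(1)}$.
\item[(c)] Under (K1) or (K2) with $\lambda>0$, terminate the algorithm at the first $k$ with $\|x_{k+1}-x_k\|\le\epsilon_nh^2$, where $\epsilon_n\to0$ and $\epsilon_n=h^{o(1)}$. Then its output converges in probability to $\gamma(\tau)$.
\end{enumerate}
\end{theorem}

For the von Mises kernel, the EM iteration thus advances while
\[
(4\pi)^{q/2}\,nh^{q+2}\,\frac{\|\nabla f\|^2}{f}>\log\frac1h ,
\]
to first order, and stalls where the inequality is reversed. As an example, let $f$ be a von Mises--Fisher density with $\lambda\max I>1$. Then $\{\lambda I>1\}$ is a band between two parallels around the mean direction. In the limit, every start in the band ends on the rim nearer to the mode, and noncritical starts outside the closed band do not move.

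The constant arises as follows. Each coordinate of $G(x)$ has variance close to $\sigma^2f(x)/s$. The noise therefore cancels the slope in a given ball of radius $h$ with probability $e^{-s(I+o(1))}=h^{\lambda I+o(1)}$, and a path meets about $1/h$ such balls. The proof has to show that a trap is as likely, on this scale, as a cancelled slope. It also has to show that the path neither seeks nor avoids traps. Both are done in Appendix~\ref{app:tools}, and Appendix~\ref{app:proofs} completes the proof.

\subsection{Consistency and Distance Travelled}\label{sec:cons}

\begin{corollary}\label{cor:iff}
Assume (C1)--(C3) with (K1), and suppose that $\gamma(t)$ converges to a strict local maximum $x^*$ of $f$. Then $\limsup_{k\to\infty}\|x_k-x^*\|\to0$ in probability if and only if $nh^{q+2}/\log n\to\infty$.
\end{corollary}

Sufficiency follows from the standard argument \citep[cf.][]{AQ22}. The new part is necessity. The next theorem refines the case $\tau=0$ and covers arbitrarily slow growth of $s$.

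\begin{theorem}\label{thm:dist}
Assume (C1)--(C4) with (K1), and let $\lambda I(x_0)<1$. Then
\[
\frac1{nh^{q+2}}\log\left(\frac{\sup_k\|x_k-x_0\|}{h}\right)\to I(x_0)\quad\text{in probability}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:rest}.

\section{Spurious Modes and the Local Rate of Convergence}\label{sec:modes}

The threshold for the existence of spurious modes differs from the threshold in Theorem~\ref{thm:main} by a factor of $q$.

\begin{proposition}\label{prop:modes}
Assume (C1)--(C4) with $\lambda>0$. If $\lambda I(x_0)<q$, then each fixed neighborhood of $x_0$ contains a local mode of $\hat f$ whp. If $\lambda I(x_0)>q$, then some fixed neighborhood of $x_0$ contains no critical point of $\hat f$ whp.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. For $q\ge2$, an argument that first excludes spurious modes near the flow line therefore cannot reach the threshold of Theorem~\ref{thm:main}.

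\begin{remark}
Proposition 5(b) of \citet{ZCb} states that the eigenvalues of the Jacobian of $F$ at a mode tend to zero when $h\to0$ and $nh^q\to\infty$. This statement needs correction, because the ambient Hessian in their formula diverges as fast as the ambient gradient. Under (K2) with $0<\lambda<\infty$, the bounds in Appendices~\ref{app:resample} and~\ref{app:transfer} show that whp $G/b$ has derivative $O(1/h)$ on $\{f\ge f(x_0)\}$. By \eqref{eq:step}, the $q$ tangential eigenvalues at every mode in that set are $1+O(h)$.
\end{remark}

\section{Discussions}

The ascending property holds at every bandwidth, but it does not ensure that mean shift comes near a mode of the population. When $nh^{q+2}$ is of order $\log n$ and $\lambda$ is regular, the output has a deterministic limit that is not a critical point of $f$. Repeating the analysis on an independent sample of the same size reproduces this limit, so agreement across samples does not validate the output as a mode.

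Several cases remain open. For the von Mises kernel we do not treat $\lambda=0$, and we do not control the iterates beyond $h^{-2-o(1)}$ steps. The obstacle in the second case is that a very long stay near a saddle point could amplify the influence of distant observations. We expect Theorem~\ref{thm:main}(a) to hold for this kernel, but we have not proved it. The profile $(1-r)_+$ and bandwidths with bounded $nh^{q+2}$ are also outside our assumptions.

\appendix

\section{Mean Shift on a Poisson Sample}\label{app:tools}

For $a_0>0$ put
\[
Z_0=\{f\ge f(x_0)-a_0\},\qquad Z=\{f\ge f(x_0)-2a_0\},\qquad W=\{f\ge f(x_0)-3a_0\}.
\]
Since $\nabla f(x_0)\neq0$, we can fix $a_0$ so small that $W$ is compact, $\min_Wf>0$ and $\int_Wf<1$. Throughout this appendix the data form a Poisson process $\cX$ with intensity $nf1_W$, and $\hat f,G,b,F$ are defined by the same formulas as before. Appendix~\ref{app:transfer} returns to the original sample.

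We use three parameters, $R\ge8$ and $\delta,\omega\in(0,1]$, which do not depend on $n$. Under (K1), let $\rho$ be the radius of the support of $K$ and take $R\ge4\rho$. Positive constants $c,C,c_i,C_i$ do not depend on $n,R,\delta,\omega$. Constants $c',C'$ may depend on $R,\delta,\omega$. Inequalities are asserted for all large $n$.

For a Borel set $A$, let $\xi_A$ and $\beta_A$ be the contributions of $\cX\cap A$ to $G$ and $b$, minus their expectations. Put $\zeta_A=\|\xi_A\|+|\beta_A|$. For $z\in Z$, choose a linear isometry $O_z$ from $\R^q$ onto the tangent space at $z$ with $\nabla f(z)=\|\nabla f(z)\|O_ze_1$, and set
\[
\Phi_z(u)=\Pi(z+hO_zu),\qquad A_z=\Phi_z(\{\|u\|\le R\}).
\]
On bounded sets, $(\Phi_z-z)/h-O_z\to0$ in $C^1$, uniformly in $z$.

\subsection{Local Estimates}

\begin{lemma}\label{lem:local}
Assume (C1)--(C3). Let $V\subset Z$ be compact and free of critical points of $f$.
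\begin{enumerate}
\item[(i)] Uniformly on $Z$, $\E G\to\nabla f$, $\E b\to\nu f$ and $\E\hat f\to f$. Under (K2), the derivatives of $\E G$ and $\E b$ are $O(1/h)$ on $Z$.
\item[(ii)] For all $A$, $z\in M$ and $t>0$,
\[
\P\Big(\sup_{B(z,h)}\big(\|\xi_A\|+|\beta_A|/h\big)>te^{-c_0\dist(z,A)^2/h^2}\Big)\le Ce^{-cs\min\{t,t^2\}}.
\]
With $A=M$, the same bound holds for $|\hat f-\E\hat f|/h$ and, under (K2), for the derivatives of $h\xi_M$ and $\beta_M$.
\item[(iii)] For every $\kappa>0$ there is $\eta\in(0,1/4)$ such that, for all $A$ and $z\in V$,
\[
\P\Big(\min_{B(z,h)}\xi_A^T\nabla f(z)\le-(1-2\eta)\|\nabla f(z)\|^2\Big)\le e^{-s(I(z)-\kappa)}.
\]
\item[(iv)] Let $g:\R^q\to\R$ be bounded, measurable and zero outside $\{\|u\|\le R\}$. Let $\cT_z$ be the event that
\[
\big\|\xi_{A_z}(\Phi_zu)-\|\nabla f(z)\|\,O_z(\nabla K*g)(u)\big\|+|\beta_{A_z}(\Phi_zu)|\le\delta\quad\text{for all }\|u\|\le3R .
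\]
Then $\P(\cT_z)\ge\exp\{-s(\sigma^2\|g\|_2^2I(z)+o(1))\}$, uniformly in $z\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G(x)=(nh^{q+1})^{-1}\sum_i\psi_x(X_i)$, where $\psi_x(y)=-h^{-1}L'(\|x-y\|^2/(2h^2))P_x(y-x)$. For $x,x'\in B(z,h)$,
\begin{equation}\label{eq:env}
\|\psi_x(y)\|\le Ce^{-2c_0\|y-z\|^2/h^2},\qquad
\|\psi_x(y)-\psi_{x'}(y)\|\le C\frac{\|x-x'\|}{h}e^{-2c_0\|y-z\|^2/h^2}.
\end{equation}
The fields $b/h$ and $\hat f/h$ are sums with the same normalization whose summands also satisfy \eqref{eq:env}. Under (K2), so are the derivatives of $hG$ and $b$.

(i) By symmetry $\int_M\psi_x=0$. We may therefore subtract any constant from $f1_W$ in the integrals that give $\E G(x)$ and its derivative, and we subtract $f(x)$. The claims follow from the substitution $y=\Phi_x(u)$, a Taylor expansion of $f$, and the fact that $-\int\nabla K(u)u^Tdu$ is the identity matrix.

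(ii) For a bounded function $\phi$, let $S$ be the centered version of $(nh^{q+1})^{-1}\sum_i\phi(X_i)$. Then
\begin{equation}\label{eq:mgf}
\log\E e^{s\theta S}=n\int_W(e^{h\theta\phi}-1-h\theta\phi)f .
\end{equation}
If $|\phi(y)|\le e^{-c_0\|y-z\|^2/h^2}$ and $|\theta|\le1$, this is at most $Cs\theta^2$. Hence $\P(|S|>t)\le2e^{-cs\min\{t,t^2\}}$. Restricting \eqref{eq:env} to $y\in A$ extracts the factor $e^{-c_0\dist(z,A)^2/h^2}$.

Now chain over nets of $B(z,h)$ with mesh $2^{-i}h$, $i\ge0$. Level $i$ has at most $C2^{qi}$ increments, and to each we allot $c(i+1)2^{-i}t$ times the extracted factor. The failure probabilities sum to at most $C\sum_i2^{qi}e^{-cs(i+1)\min\{t,t^2\}}$. This gives (ii) when $s\min\{t,t^2\}$ is large, and otherwise (ii) is trivial. Chaining in a smaller ball gives, for $\alpha\le1\le t$,
\begin{equation}\label{eq:osc}
\P\Big(\sup_{x'\in B(x,\alpha h)}\|\xi_A(x')-\xi_A(x)\|>\alpha t\Big)\le Ce^{-cst}.
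\end{equation}

(iii) Take $\phi=-1_A\psi_x^TO_ze_1$ with $x\in B(z,h)$. For bounded $\theta$, \eqref{eq:mgf} is at most $\frac12s\theta^2(\sigma^2f(z)+o(1))$. Apply Chernoff's bound on an $\alpha h$-net of $B(z,h)$, and apply \eqref{eq:osc} with $t=\alpha^{-1/2}$. The probability in (iii) is then at most
\[
C\alpha^{-q}\Big(\exp\big\{-s\big[(1-2\eta-C\sqrt\alpha)^2I(z)-o(1)\big]\big\}+e^{-cs/\sqrt\alpha}\Big).
\]
It remains to choose $\alpha$ and $\eta$ small.

(iv) Let $\mathbb Q$ be the Poisson law whose intensity on $A_z$ is changed to $nf_1$, where $f_1=f+h\|\nabla f(z)\|\,g\circ\Phi_z^{-1}$. Its Kullback--Leibler divergence from $\P$ is
\[
\mathrm{KL}=n\int_{A_z}\Big(f_1\log\frac{f_1}f-f_1+f\Big)=s\Big(\frac{\|\nabla f(z)\|^2\|g\|_2^2}{2f(z)}+o(1)\Big).
\]
We have $\psi_{\Phi_zu}(\Phi_zu')=O_z\nabla K(u-u')+o(1)$ on bounded sets. So under $\mathbb Q$ the mean of $\xi_{A_z}(\Phi_zu)$ is $\|\nabla f(z)\|O_z(\nabla K*g)(u)+o(1)$, and the mean of $\beta_{A_z}$ is $O(h)$. Part (ii) uses only that the intensity is at most $Cn$, so it gives $\mathbb Q(\cT_z)\to1$. The claim follows from the inequality $\mathrm{KL}\ge\mathbb Q(\cT_z)\log(1/\P(\cT_z))-\log2$.
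\end{proof}

\subsection{A Trap of Nearly Minimal Cost}

For $\varepsilon>0$ put
\[
g_0=\sigma^{-2}\partial_1K+\varepsilon K,\qquad U(u)=u_1+(K*g_0)(u).
\]
The first term of $g_0$ cancels the slope at the origin, and the second turns the origin into a mode. The two terms are orthogonal, so
\begin{equation}\label{eq:cost}
\sigma^2\|g_0\|_2^2=1+\varepsilon^2\sigma^2\|K\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:trap}
The origin is a nondegenerate local maximum of $U$. There is $\delta_0\in(0,1)$, independent of $R$, such that the following holds for all sufficiently small $\alpha>0$. Suppose that $\|u^{(0)}+2Re_1\|\le\delta_0$ and
\[
\|u^{(k+1)}-u^{(k)}-\alpha\nabla U(u^{(k)})\|\le\alpha\delta_0/R\quad\text{whenever }\|u^{(k)}\|\le3R .
\]
Then $\|u^{(k)}\|\le3R$ for all $k$.
\end{lemma}

\begin{proof}
The weak derivatives of $K$ up to order two are bounded and have Gaussian decay. Hence $\Gamma=K*K$ is radial and $C^4$, and its derivatives have Gaussian decay. Its Hessian at $0$ is $-\sigma^2\mathrm{Id}$, and its odd derivatives vanish there. Since $U=u_1+\sigma^{-2}\partial_1\Gamma+\varepsilon\Gamma$, we obtain $\nabla U(0)=0$ and $\nabla^2U(0)=-\varepsilon\sigma^2\mathrm{Id}$. Choose $\rho_0\le1$ such that
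\begin{equation}\label{eq:inward}
u^T\nabla U(u)\le-\varepsilon\sigma^2\|u\|^2/2\quad\text{for }\|u\|\le\rho_0 .
\end{equation}
For small $\delta_0$ and $\alpha$, the sequence cannot leave this ball once it has entered.

By symmetry, $\nabla U$ is parallel to $e_1$ on the first axis. For $t>0$, the Cauchy--Schwarz inequality gives
\[
\partial_1^2\Gamma(-te_1)=-\int\partial_1K(y+te_1)\,\partial_1K(y)\,dy>-\sigma^2 .
\]
The inequality is strict because a nonzero $L^2$ function is not periodic. Also $\partial_1\Gamma(-te_1)\ge0$, because a convolution of radially non-increasing functions is radially non-increasing. Therefore $\partial_1U(-te_1)>0$. This quantity tends to $1$ as $t\to\infty$, so it is bounded below on $t\ge\rho_0/4$.

The solution of $\bar u'=\nabla U(\bar u)$ from $-2Re_1$ thus runs along the axis and reaches $-\rho_0e_1/4$ in time at most $CR$. During that time, the integral of $\sup_{\|u-\bar u(t)\|\le1}\|\nabla^2U(u)\|$ is bounded independently of $R$, by Gaussian decay. Gronwall's inequality gives $\|u^{(k)}-\bar u(k\alpha)\|\le C(\delta_0+R\alpha)$ there. For small $\delta_0$ and $\alpha$ this is less than $\rho_0/2$. So the sequence stays in $\{\|u\|\le3R\}$ and enters $\{\|u\|\le\rho_0\}$.
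\end{proof}

\subsection{Resampling}\label{app:resample}

For the rest of this appendix we assume (C1)--(C4), with $\lambda>0$ under (K2). Let $r=Dh$, where
\[
D=20R,\quad k_n=\infty\quad\text{under (K1)};\qquad D=H_n\log^2n,\quad k_n=H_nh^{-2}\quad\text{under (K2)}.
\]
In both cases $D=e^{o(s)}$ and $r\to0$. Let $\cN$ be a maximal $\omega h$-separated subset of $Z$.

Under (K1), let $\cG$ be the sure event. Every step then has length at most $\rho h\le r$, because only points of $B(x,\rho h)$ receive weight. Under (K2), let $\cG$ be the event that the following bounds hold on $Z$:
\begin{itemize}
\item $\|G\|\le C$, and the derivatives of $G$ and $b$ have norm at most $C/h$;
\item $|\hat f-\E\hat f|+|b-\E b|\le Ch$;
\item $\zeta_A(x)\le Ce^{-c_1\dist(x,A)^2/h^2}$ for each $A$ among $A_z$, $B(z,r)$ and $M\setminus B(z,r)$, $z\in\cN$.
\end{itemize}
Since $s\ge c\log(1/h)$, Lemma~\ref{lem:local}(i), (ii) and a union bound give $\P(\cG^c)\le h^{q+1}$ for $c_1=c_0/2$ and large $C$.

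Under (K2), the event $\cG$ has the following consequences. Steps from $Z$ have length at most $Ch^2$. By \eqref{eq:ascent}, all iterates satisfy $f(x_k)\ge f(x_0)-o(1)$, so they lie well inside $Z_0$. On $Z_0$, the function $\hat f$ is $C$-Lipschitz and $F$ is $(1+Ch)$-Lipschitz. On the sphere, the last claim uses \eqref{eq:step} and the fact that $\Pi$ is $1$-Lipschitz outside the open unit ball.

In both cases, on $\cG$,
\begin{equation}\label{eq:far}
\zeta_{M\setminus B(z,r)}=o(1)\ \text{ on }B(z,4Rh),\ \text{ uniformly in }z\in\cN .
\end{equation}

Let $\cX'$ be an independent copy of $\cX$, and put $\cX^A=(\cX\setminus A)\cup(\cX'\cap A)$. This process has the law of $\cX$ and is independent of $\cX\cap A$. Write $F^A$ for its mean shift map and $x^A_k$ for its iterates from $x_0$.

\begin{lemma}\label{lem:resample}
Let $A=A_z$ or $A=B(z,r)$ with $z\in\cN$. For $0\le j<m$ put $d_j=\dist(x_j,A)/h$ and $t_j=h(m-j)$.
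\begin{enumerate}
\item[(i)] Under (K1), if $d_j>\rho$ for all $j<m$, then $x^A_j=x_j$ for all $j\le m$.
\item[(ii)] Under (K2), fix $c_2>0$ and a sequence $v=v_n$ with $vD\to\infty$. Suppose that $\cX$ and $\cX^A$ both satisfy $\cG$, and that
\begin{equation}\label{eq:approach}
d_j\ge c_2\big(R+\min\{t_j,D\}+vt_j\big)\quad\text{for all }j<m .
\end{equation}
Then $\|x^A_m-x_m\|\le Che^{-cR^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), no point of $A$ receives weight in the first $m$ steps. In (ii), $\|F(x_j)-F^A(x_j)\|\le Ch^2e^{-c_1d_j^2}$, and $F^A$ is $(1+Ch)$-Lipschitz on $Z_0$. Hence
\[
\|x_m^A-x_m\|\le Ch\sum_{j<m}h\exp(Ct_j-c_1d_j^2).
\]
By \eqref{eq:approach}, $d_j^2\ge c_2^2(R^2+\min\{t_j^2,vDt_j\})$. As $vD\to\infty$, the sum is at most
$e^{-cR^2}\sum_jh\big(e^{Ct_j-ct_j^2}+e^{-t_j}\big)\le Ce^{-cR^2}$.
\end{proof}

\subsection{The Skeleton of the Path}

Call $z\in\cN$ \emph{quiet} if $\zeta_{A_z}+\zeta_{B(z,r)\setminus A_z}\le\delta$ on $B(z,4Rh)$. Fix a maximal $r$-separated subset of $Z$, and call its elements \emph{blocks}. A block $a$ is \emph{noisy} if some $z\in\cN\cap B(a,3r)$ is not quiet. This event depends only on $\cX\cap B(a,4r)$. By Lemma~\ref{lem:local}(ii), its probability is at most $p_n=C'D^qe^{-c's}\to0$.

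Call $x\in Z_0$ \emph{calm} if no noisy block lies in $B(x,r)$. Then every $z\in\cN\cap B(x,2r)$ is quiet. On $\cG$, for small $\delta$, \eqref{eq:far} and \eqref{eq:step} give
\begin{equation}\label{eq:calm}
\|G(y)-\nabla f(y)\|+|b(y)-\nu f(y)|\le2\delta,\qquad \|F(y)-y-h^2Y(y)\|\le C\delta h^2
\end{equation}
for all $y\in B(x,r)$.

Given $k$ and $T$, we define the \emph{skeleton} of $x_0,\dots,x_k$ as follows. Start at index $0$ with a clock set to $0$. At an index $j<k$ there are two possibilities.
\begin{itemize}
\item If $x_j$ is calm, move to $j+1$ and advance the clock by $h^2$.
\item Otherwise choose a noisy block $a\in B(x_j,r)$. \emph{Jump} to $j'+1$, where $j'$ is the last index below $k$ with $x_{j'}\in B(a,r)$, and leave the clock unchanged.
\end{itemize}
Stop when the index reaches $k$ or the clock is at least $T$.

\begin{lemma}\label{lem:skel}
Let $T=T_n$ be bounded with $T/r\to\infty$, and let $\delta$ be small. Whp the following holds for all $k$ simultaneously. The skeleton is well defined and has at most $\delta T/r$ jumps. Each of its points is within $C\delta T$ of $\gamma(\theta)$, where $\theta$ is the clock at that point.
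\end{lemma}

\begin{proof}
A \emph{chain} is a sequence of blocks that starts in $B(x_0,r)$ and has consecutive distances at most $10r$. There are at most $C^m$ chains of length $m$. Fix $\alpha>0$. If a chain of length $m$ contains more than $\alpha m$ distinct noisy blocks, then at least $\alpha m/C$ of them are more than $8r$ apart. Blocks so far apart are noisy independently. The probability that such a chain exists is therefore at most $\sum_{m\ge1}(2Cp_n^{\alpha/C})^m\to0$. Assume that none exists and that $\cG$ holds.

Consider an initial part of a skeleton whose points, except possibly the last, lie in $Z_0$. Let it have $N$ jumps. Each jump has length at most $3r$, and different jumps use different blocks. The other moves have total length at most $CT$. Hence the $N$ blocks lie on a chain of length at most $C(T/r+N)$, and $N\le\alpha C(T/r+N)$. Taking $\alpha$ small gives $N\le\delta T/r$.

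By \eqref{eq:calm}, this part of the skeleton is an Euler scheme for $\gamma$ whose errors sum to at most $C\delta T+3rN$. Gronwall's inequality gives the distance bound. For small $\delta$ the last point therefore lies in $Z_0$ too, and the lemma follows by induction.
\end{proof}

\subsection{Passage}

In the next two propositions, $V\subset Z_0$ is a fixed compact set that contains no critical point of $f$, and $\kappa>0$ is fixed.

\begin{proposition}\label{prop:pass}
Let $T=T_n$ be bounded with $T/r\to\infty$. Suppose that $V$ contains a neighborhood of $\gamma([0,T])$ of fixed width and that $T/h\le\exp\{s(\min_VI-\kappa)\}$. Then
\[
\max_{k\le T/h^2}\|x_k-\gamma(kh^2)\|=o_P(T).
\]
Moreover, whp $\|x_{k+1}-x_k\|\ge ch^2$ for all $k<T/h^2$.
\end{proposition}

\begin{proof}
Fix any admissible $R$ and $\omega$, and let $\delta$ be small. Take $\eta$ from Lemma~\ref{lem:local}(iii), applied with $\kappa/3$ on a slight enlargement of $V$. Call $x\in V$ \emph{bad} if
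\[
G(x)^T\nabla f(x)\le\eta\|\nabla f(x)\|^2,\quad\text{or}\quad\|G(x)\|\ge C_1,\quad\text{or}\quad|b(x)-\nu f(x)|\ge\nu f(x)/2 .
\]
For $z\in\cN$ within $h$ of $V$, put $A=B(z,r)$. Let $S_z$ be the union of the event in Lemma~\ref{lem:local}(iii) and the event $\sup_{B(z,h)}(\|\xi_A\|+|\beta_A|/h)\ge C_1/2$. This event depends only on $\cX\cap A$. For large $C_1$,
\begin{equation}\label{eq:Sz}
\P(S_z)\le\exp\{-s(\min\nolimits_VI-\kappa/2)\}.
\end{equation}
By \eqref{eq:far}, on $\cG$ a bad point in $B(z,h)$ forces $S_z$.

Let $k_*$ be the first index at which $x_k$ is bad, or $x_k\notin V$, or $k\ge T/h^2$. Each earlier step has length between $ch^2$ and $Ch^2$ and increases $f$ by at least $ch^2$. Therefore
\begin{equation}\label{eq:ball}
\|x_k-x_j\|\ge ch^2(k-j)\quad\text{for }j\le k\le k_* .
\end{equation}
For $k\le k_*$, each jump of the skeleton of $x_0,\dots,x_k$ thus skips at most $Cr/h^2$ indices. By Lemma~\ref{lem:skel}, whp the final clock differs from $kh^2$ by at most $C\delta T$. So whp $\|x_k-\gamma(kh^2)\|\le C\delta T$ for all $k\le k_*$, and in particular $x_{k_*}\in V$. Since $\delta$ is arbitrary, it remains to show that whp $x_{k_*}$ is not bad.

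Suppose that it is bad and that $\cG$ holds. Choose $z\in\cN\cap B(x_{k_*},h)$, so that $S_z$ occurs. Let $m$ be the first index with $x_m\in B(z,3r)$. By \eqref{eq:ball}, the distances to $A=B(z,r)$ satisfy $d_j\ge\max\{2D,ct_j\}$ for $j<m$. Lemma~\ref{lem:resample} applies with $v=1$. It shows that if $\cX^A$ satisfies $\cG$, then $\cX^A$ satisfies
\[
N_z=\{\text{the iterates enter $B(z,4r)$ within $T/h^2+1$ steps, each of length at most $C_2h^2$}\}.
\]
For any one data set, $N_z$ holds for at most $C'D^qT/h$ points $z\in\cN$. Since $\cX^A$ is independent of $S_z$,
\[
\P(\cG,\ x_{k_*}\text{ is bad})\le\sum_z\big[\P(S_z)\P(N_z)+\P(\cG^c)\big]\le C'D^qe^{-s\kappa/2}+C'h\to0 .\qedhere
\]
\end{proof}

\subsection{Trapping}

\begin{proposition}\label{prop:trap}
Let $0\le T_1<T_2$ be bounded sequences with $T_2-T_1\ge cT_2$. Under (K2), let them be constant. Suppose that $V$ contains a neighborhood of $\gamma([T_1,T_2])$ of fixed width and that $T_2/h\ge\exp\{s(\max_VI+\kappa)\}$. Then
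\[
\sup_{k\le k_n}\dist\big(x_k,\gamma([0,T_2])\big)=o_P(T_2).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:cost}, we can choose $\varepsilon$ so that $\sigma^2\|g_0\|_2^2\max_VI\le\max_VI+\kappa/3$. Take $\delta_0$ from Lemma~\ref{lem:trap} and set $\omega=\delta_0/4$. We then take $R$ large, and finally $\delta$ small. Let $g=g_01_{\{\|u\|\le R\}}$, so that $\sup\|\nabla K*(g-g_0)\|\le Ce^{-cR^2}$. By Lemma~\ref{lem:local}(iv),
\begin{equation}\label{eq:Tz}
\P(\cT_z)\ge\exp\{-s(\max\nolimits_VI+\kappa/2)\}\quad\text{for }z\in V .
\end{equation}

For $z\in\cN\cap V$, let $E_z$ be the event that $\cG$ holds, $z$ is quiet, and some index $m$ has the following two properties.
\begin{itemize}
\item $x_m=\Phi_z(u)$ with $\|u+2Re_1\|\le\delta_0/2$.
\item The distances $d_j$ to $A_z$, $j<m$, satisfy the hypothesis of Lemma~\ref{lem:resample}.
\end{itemize}
Under (K2), the quantities $c_2$ and $v$ in that hypothesis are specified in Step 2. They do not depend on $R$.

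\medskip
\emph{Step 1: few of the events $E_z$ occur.} Suppose that $\cX$ satisfies $E_z$, that $\cX'$ satisfies $\cT_z$, and that $\cX^{A_z}$ satisfies $\cG$. By Lemma~\ref{lem:resample}, for large $R$ the point $\Phi_z^{-1}(x_m^{A_z})$ is within $\delta_0$ of $-2Re_1$.

For the resampled data, $G$ is the sum of $\E G$, the new field $\xi_{A_z}$, and the old fields $\xi_{B(z,r)\setminus A_z}$ and $\xi_{M\setminus B(z,r)}$. The same decomposition applies to $b$. For $\|u\|\le3R$ these fields therefore satisfy
\begin{equation}\label{eq:template}
G(\Phi_zu)=\|\nabla f(z)\|\,O_z\nabla U(u)+O(\delta+e^{-cR^2}),\qquad b(\Phi_zu)=\nu f(z)+O(\delta).
\end{equation}
In the chart $\Phi_z$, the resampled iterates from index $m$ onward satisfy the hypothesis of Lemma~\ref{lem:trap} with $\alpha=h\|\nabla f(z)\|/(\nu f(z))$. Hence they stay in $B(z,4Rh)$ forever.

One sequence can eventually stay in $B(z,4Rh)$ for at most $C'$ points $z\in\cN$. Since $\cX'$ is independent of $\cX$, and $\cX^{A_z}$ has the law of $\cX$,
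\[
\sum_z\P(E_z)\P(\cT_z)\le\sum_z\Big[\P\big(x_k\in B(z,4Rh)\text{ for all large }k\big)+\P(\cG^c)\Big]\le C' .
\]
By \eqref{eq:Tz} and the assumption on $T_2$,
\begin{equation}\label{eq:few}
\E\sum_z1_{E_z}\le C'e^{-s\kappa/2}\,T_2/h .
\end{equation}

\emph{Step 2: a long path makes many of them occur.} Work on $\cG$ and on the event of Lemma~\ref{lem:skel} with $T=T_2$. Suppose that for some finite $k\le k_n$ the clock of the skeleton of $x_0,\dots,x_k$ reaches $T_2$. Let $J$ be the set of indices from which this skeleton makes a calm move while its clock is in $[T_1,T_2)$. Then $|J|\ge cT_2/h^2$. For $m\in J$, the point $x_m$ lies in $V$ at a fixed distance from its complement. By \eqref{eq:calm} and \eqref{eq:ascent},
\begin{equation}\label{eq:gain}
\hat f(F(y))-\hat f(y)\ge ch^2\quad\text{for }y\in B(x_m,r),\ m\in J .
\end{equation}

For $m\in J$, choose $z=z(m)\in\cN$ within $\omega h$ of $\Phi_{x_m}(2Re_1)$. Then $z\in V$ is quiet, and $\Phi_z^{-1}(x_m)$ is within $\delta_0/2$ of $-2Re_1$. By \eqref{eq:calm}, $G=\nabla f(z)+O(\delta)$ on $\Phi_z(\{\|u\|\le3R\})$. Integrating along segments gives
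\begin{equation}\label{eq:higher}
\hat f\ge\hat f(x_m)+cRh\quad\text{on }\Phi_z(\{\|u\|\le3R/2\}).
\end{equation}
By the ascending property, none of $x_0,\dots,x_m$ lies in this set. Under (K1) it follows that $d_j\ge R/2-o(1)>\rho$. So in that case $E_{z(m)}$ occurs for every $m\in J$.

Under (K2), put $v=c_3/H_n$, so that $vD\to\infty$. Call $m\in J$ \emph{delayed} if $|J\cap[j,m]|<v(m-j+1)$ for some $0\le j\le m$. Take such an interval for the largest delayed index, then one for the largest delayed index to the left of that interval, and so on. These intervals are disjoint and cover all delayed indices. Hence there are at most $v(k_n+1)$ delayed indices, which is at most $|J|/2$ for small $c_3$.

Let $m\in J$ not be delayed, and let $j<m$. At least $v(m-j)-1$ indices of $J$ lie in $[j,m)$. Moreover, the last $\min\{m-j,\lfloor cr/h^2\rfloor\}$ iterates before $x_m$ lie in $B(x_m,r)$. By \eqref{eq:gain} and the ascending property,
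\[
\hat f(x_m)-\hat f(x_j)\ge ch\max\big\{vt_j-h,\ \min\{t_j,D\}\big\}.
\]
Adding \eqref{eq:higher} and using that $\hat f$ is $C$-Lipschitz on $Z_0$, we obtain \eqref{eq:approach} for $A=A_z$, with $c_2$ independent of $R$. So $E_{z(m)}$ occurs.

In both cases $E_{z(m)}$ occurs for at least half of the indices $m\in J$. For a given $z$, the values $\hat f(x_m)$ with $z(m)=z$ lie in an interval of length $Ch$. By \eqref{eq:gain} they are at least $ch^2$ apart, so there are at most $C/h$ of them. Consequently at least $cT_2/h$ of the events $E_z$ occur.

\medskip
By \eqref{eq:few} and Markov's inequality, this has probability $o(1)$. So whp, for every $k\le k_n$, the skeleton reaches $x_k$ with its clock below $T_2$. Lemma~\ref{lem:skel} then gives $\dist(x_k,\gamma([0,T_2]))\le C\delta T_2$, and $\delta$ is arbitrarily small.
\end{proof}

\section{Proofs of Theorems and Propositions}\label{app:proofs}

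\subsection{From the Poisson Sample to the Original Sample}\label{app:transfer}

Let $p=\int_Wf<1$. Given their sizes, the restricted sample $\{X_i\}\cap W$ and the process $\cX$ have the same law. Their sizes satisfy
\[
\frac{\P(\mathrm{Bin}(n,p)=j)}{\P(\mathrm{Poi}(np)=j)}=\frac{\P(\mathrm{Poi}(n(1-p))=n-j)}{\P(\mathrm{Poi}(n)=n)}\le\frac C{\sqrt{1-p}} .
\]
Hence every event that holds whp for $\cX$ also holds whp for the restricted sample.

The remaining observations are at a fixed positive distance from $Z$. Under (K1) they do not affect $\hat f$, $G$, $b$ or $F$ on $Z$. They therefore do not affect a sequence of iterates that stays in $Z$.

Under (K2) with $0<\lambda<\infty$, they change $\hat f$, $G$, $b$ and their derivatives on $Z$ by at most $e^{-c/h^2}$. On $\cG$, the Lipschitz bound for $F$ shows that they change the first $k_n$ iterates by at most
\[
Ck_n\exp(CH_n/h-c/h^2)\le e^{-c/(2h^2)} .
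\]
Propositions~\ref{prop:pass} and~\ref{prop:trap} therefore hold for the original sample. If $\lambda>0$, Lemma~\ref{lem:local}(i), (ii) also show that $\hat f\to f$ and $b\to\nu f$ uniformly on $Z$, in probability.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a), (b). We may assume that $H_n\to\infty$. Fix $\epsilon>0$. By the definition of $\tau$, there are constants $\tau\le T_1<T_2<\tau+\epsilon$ with $\lambda I<1$ on $\gamma([T_1,T_2])$. Since $s=(\lambda+o(1))\log(1/h)$, Proposition~\ref{prop:trap} applies with a small neighborhood $V$ and a small $\kappa$. Thus all $x_k$ with $k\le k_n$ are within $o_P(1)$ of $\gamma([0,T_2])$. If $\tau=0$, letting $\epsilon\to0$ finishes the proof.

If $\tau>0$, then $\lambda>0$. Take $\epsilon<\tau$ and $T=\tau-\epsilon$. By regularity, $\lambda I>1$ on $\gamma([0,T])$. Proposition~\ref{prop:pass} gives $x_k=\gamma(kh^2)+o_P(1)$ uniformly in $k\le T/h^2$.

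For $T/h^2<k\le k_n$, the ascending property and the uniform convergence of $\hat f$ give $f(x_k)\ge f(\gamma(T))-o_P(1)$. Since $f\circ\gamma$ is strictly increasing, these iterates are within $o_P(1)$ of $\gamma([T,T_2])$. That arc contains $\gamma(\min\{kh^2,\tau\})$ and has diameter at most $C\epsilon$. Now let $\epsilon\to0$.

(c) Take $H_n=\epsilon_n^{-3}$. Whp the first $H_nh^{-2}$ iterates lie in $Z$, where $b\ge c$ and $\hat f\le C$. By \eqref{eq:ascent}, each step before termination increases $\hat f$ by at least $c\epsilon_n^2h^2$. The algorithm therefore terminates within $C\epsilon_n^{-2}h^{-2}\le H_nh^{-2}$ steps. For each fixed $T\in(0,\tau)$, the last assertion of Proposition~\ref{prop:pass} shows that whp it does not terminate before step $T/h^2$. The claim follows from (a) and (b).
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:iff}, Theorem~\ref{thm:dist} and Proposition~\ref{prop:modes}}\label{app:rest}

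\begin{proof}[Proof of Corollary~\ref{cor:iff}]
We have $\log n=\log s+(q+2)\log(1/h)$ and $s\to\infty$. So the stated condition is equivalent to $s/\log(1/h)\to\infty$.

If it fails, then (C4) holds along a subsequence. Choose constants $T_1<T_2$ with $\lambda I<1$ on $\gamma([T_1,T_2])$. By Proposition~\ref{prop:trap}, all iterates stay within $o_P(1)$ of the compact set $\gamma([0,T_2])$, which does not contain $x^*$.

If it holds, Lemma~\ref{lem:local}(i), (ii), a union bound and Appendix~\ref{app:transfer} show that $\hat f$, $G$ and $b$ converge uniformly on $Z$. By \eqref{eq:step} and Gronwall's inequality, the iterates follow $\gamma$ on bounded time intervals. For small $\epsilon$, the maximum of $f$ on the annulus $\{\epsilon/2\le\|x-x^*\|\le\epsilon\}$ is less than $f(x^*)$. Whp the iterates reach a point of $B(x^*,\epsilon/2)$ at which $\hat f$ exceeds its maximum on this annulus. They ascend and take steps of length at most $\rho h$, so they never cross the annulus afterwards.
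\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
For small $\kappa>0$ put $T^\pm=h\exp\{s(I(x_0)\pm2\kappa)\}$. Then $T^-/h\to\infty$ and $T^+\to0$. Let $V$ be a small closed ball around $x_0$ on which $|I-I(x_0)|\le\kappa$. Proposition~\ref{prop:pass} with $T=T^-$ gives $\sup_k\|x_k-x_0\|\ge cT^-$ whp. Proposition~\ref{prop:trap} with $T_1=0$ and $T_2=T^+$ gives $\sup_k\|x_k-x_0\|\le CT^+$ whp. Take logarithms and let $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modes}]
Take $H_n=1$, and let $V$ be a small closed ball around $x_0$. We first work with the Poisson sample.

Suppose that $\lambda I(x_0)>q$. For small $V$ and $\kappa$, \eqref{eq:Sz} and a union bound over $O(h^{-q})$ net points show that whp $V$ contains no bad point. Then $G^T\nabla f\ge c$ on $V$.

Suppose that $\lambda I(x_0)<q$. Choose the parameters as in the proof of Proposition~\ref{prop:trap}. Take $h^{-q+o(1)}$ points $z\in\cN$ that lie well inside $V$ and are more than $2r$ apart. The events
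\[
\cT_z\cap\{\zeta_{B(z,r)\setminus A_z}\le\delta\text{ on }B(z,4Rh)\}
\]
are independent. The two events in each intersection are also independent, and the second has probability $1-o(1)$. By \eqref{eq:Tz}, each intersection has probability at least $h^{q-c}$ when $V$ and $\kappa$ are small. So whp one of them occurs together with $\cG$, and \eqref{eq:template} holds at that $z$. By \eqref{eq:inward}, $G$ then has an inward component of at least $c$ on the boundary of $\Phi_z(\{\|u\|\le\rho_0\})$. The maximum of $\hat f$ on this set is therefore attained in its interior.

Both conclusions are stable under an $o(1)$ change of $G$, so by Appendix~\ref{app:transfer} they hold for the original sample.
\end{proof}

\end{document}
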